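\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\FF{\mathbb{F}}
\def\Hk{\mathsf{H}}
\def\Tp{\mathsf{T}}
\def\setH{\mathcal{H}}
\def\Pol{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Universality of rank defects in linear Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H(x)=H_0+x_1H_1+\cdots+x_nH_n$, where the $H_i$ are square Hankel
matrices. We ask which polynomials occur as $\det H(x)$, and which sets
are defined by a condition $\rank H(x)\le r$. Over a field of
characteristic other than $2$, all polynomials and all affine algebraic
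sets occur. This holds even if each variable must fill exactly one skew
diagonal, the other entries being constants. The size of $H$ is
quasi-polynomial in the degree and circuit size of the input. In
particular, every $k\times k$ linear matrix has the same determinant as
a linear Hankel matrix of size $k^{O(\log k)}$. In characteristic $0$,
the size needed in the worst case for polynomials of degree $d$ is
$\Theta(d^n)$ for fixed $n$ and $\Theta(n^{d-1})$ for fixed $d$. A
second construction shows that every non-empty compact real algebraic
set is isomorphic to the locus of minimal rank of a Hankel
spectrahedron.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
A \emph{linear Hankel matrix} of size $m$ is an $m\times m$ matrix
$H(x)=(h_{i+j}(x))$ whose entries are polynomials of degree at most one
in $x=(x_1,\ldots,x_n)$. Its rank loci are the sets
\[
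\setH_r=\{x:\rank H(x)\le r\}.
\]
Henrion, Naldi and Safey El Din \cite{HNS} gave an algorithm that, under
a regularity assumption, finds a point in every connected component of
$\setH_r\cap\RR^n$. They treat this as a structured special case of real
root finding, and as a first step towards symmetric linear matrices.
They also observe that the locus of minimal rank can be used to test a
\emph{Hankel spectrahedron} $\{x\in\RR^n:H(x)\succeq0\}$ for emptiness.

We ask how special this case is. \emph{Which algebraic sets are rank
loci of linear Hankel matrices, and how large must the matrix be? Which
are loci of minimal rank of Hankel spectrahedra?}

One might expect strong restrictions. A Hankel matrix has only $2m-1$
free entries. The usual constructions of determinantal representations
assemble blocks along a graph, and even a direct sum destroys the Hankel
pattern. Moreover, when the unknowns are the last entries of the
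sequence $(h_i)$, rank minimization reduces to linear algebra
(see \cite[Section 3.1]{UC}).

\paragraph*{Related works and state-of-the-art}
Valiant \cite{Val} showed that a polynomial given by a formula is the
determinant of a matrix of constants and variables, of size linear in
that of the formula. Symmetric representations of all real polynomials
were found by Helton, McCullough and Vinnikov \cite{HMV}. Quarez
\cite{Qua} obtained symmetric representations of size
$O(n^{\lfloor d/2\rfloor})$ for fixed degree $d$. Grenet, Kaltofen,
Koiran and Portier \cite{GKKP} obtained polynomial size for formulas and
determinants in characteristic other than $2$. That restriction cannot
be dropped: over $\FF_2$, the polynomial $x_1x_2+x_3$ has no symmetric
representation \cite[Section 4.2]{GMT}. For fixed $n\ge2$ and
unstructured matrices, size $O(d^{n/2})$ is enough \cite{BDDHP}.

Rank feasibility is complete for the existential theory of the reals,
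both for unstructured linear matrices \cite{BFS} and for positive
semidefinite ones \cite{BCP}. An exact algorithm for the semidefinite
problem is given in \cite{Nal}. The constant-depth circuit complexity of
Hankel determinants and Pad\'e approximants is studied in \cite{Fer}. We
know of no earlier representation of arbitrary polynomials by linear
Hankel or Toeplitz matrices, of any size.

\paragraph*{Methodology and main results}
Our first result (Theorem \ref{thm:lin}) holds in every characteristic
other than $2$. It turns a Hankel matrix with polynomial entries into a
linear Hankel matrix in the same variables, with the same determinant
and the same rank defect at every point. Each variable fills exactly one
skew diagonal of the output. Consequently every polynomial is a Hankel
determinant, and every affine algebraic set is some $\setH_r$. Smooth
complete intersections of odd codimension over $\QQ$ arise from matrices
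that satisfy the regularity assumption of \cite{HNS}.

We then bound the size. A polynomial of degree at most $d$, with
$d\ge2$, computed by a circuit of size $S$ has a Hankel representation
of size $(Sd)^{O(\log d)}$. In characteristic $0$, circuits of bounded
depth give polynomial size (Theorem \ref{thm:circ}). The real rank loci
of any real $k\times k$ linear matrix are thus those of a linear Hankel
matrix of size $k^{O(\log k)}$ (Corollary \ref{cor:mat}). In
characteristic $0$, the size $\mu(n,d)$ needed in the worst case for
degree at most $d$ satisfies (Theorem \ref{thm:dense})
\[
\frac1{2(n+1)}\binom{n+d}{n}\le\mu(n,d)\le 8\binom{n+d-1}{n}.
\]

The matrices of Theorem \ref{thm:lin} are indefinite, so spectrahedra
need another construction, which uses additional variables. It shows
that every non-empty compact real algebraic set is isomorphic to the
locus of minimal rank of a Hankel spectrahedron
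(Theorem \ref{thm:psd}).

The first construction runs the Euclidean algorithm backwards. It is
classical that a Schur complement of a Hankel matrix is congruent to the
Hankel matrix of a reciprocal power series \cite{BD,Han}. We choose a
lacunary series whose reciprocal carries out one layer of a circuit in
the relevant range of exponents, while all unwanted products fall
outside that range. The exponents come from a convexity argument in the
manner of Behrend \cite{Beh}. The second construction uses Chebyshev
moments to force one univariate polynomial to be the square of another.

\paragraph*{Structure of the paper}
Section \ref{sec:prelim} fixes notation and recalls the Euclidean step.
Section \ref{sec:algo} derives the universality theorems from two
propositions, whose proofs are postponed to Sections \ref{sec:unfold}
and \ref{sec:cheb}. Sizes and complexity are treated in Section
\ref{sec:size}. Section \ref{sec:ex} gives an example and an open
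question.

\section{Notation and preliminaries}\label{sec:prelim}

\paragraph*{Basic notations}
Throughout, $\FF$ is a field of characteristic other than $2$, and
$R=\FF[x_1,\ldots,x_n]$ with $n\ge1$. We write $P'$ for the transpose of
$P$ and $\oplus$ for block diagonal sums. The $e\times e$ matrix $J_e$
has ones on its main skew diagonal and zeros elsewhere. Implied
constants are absolute unless a parameter is said to be fixed.

\paragraph*{Hankel structure}
For $h=\sum_{i\ge0}h_it^i\in R[[t]]$, with $h_i=0$ for $i<0$, put
\[
\Hk_m(h)=(h_{i+j})_{0\le i,j<m},\qquad
\Tp_m(h)=(h_{i-j})_{0\le i,j<m}.
\]
A \emph{partial Hankel matrix} is a linear Hankel matrix in which each
variable is the entry of exactly one skew diagonal, and all other skew
diagonals carry elements of $\FF$.

Given $H=\Hk_m(h)$ and $p<m$, let $\tilde H_p$ be the Hankel matrix
$(h_{i+j})$ with $2m-p-1$ rows and $p+1$ columns. The $(p+1)$-minors of
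$H$ and those of $\tilde H_p$ generate the same ideal
\cite[Corollary 2.2]{Con}. The regularity assumption of \cite{HNS} on a
pair $(H,r)$ over $\QQ$ is called \emph{Property $\mathsf G$}. It asks
that, for $0\le p\le r$ and a chosen non-zero $u\in\QQ^{p+1}$, the
system
\begin{equation}\label{eq:inc}
\tilde H_p(x)\,y=0,\qquad u'y=1
\end{equation}
have a Jacobian matrix of full row rank at each complex solution
$(x,y)$.

\paragraph*{Unfoldings}
Let $K$ and $H$ be Hankel matrices over $R$, of sizes $c\le m$. We call
$H$ an \emph{unfolding} of $K$ if
\[
H=P\,(E\oplus K)\,P',
\]
where $P$ is lower unitriangular over $R$, and $E$ is a direct sum of
matrices $J_e$ with $e$ divisible by $4$. This relation is transitive,
and it is preserved when polynomials are substituted for the variables.

Since $\det E=1$, we have $\det H=\det K$, and the leading principal
minor of $H$ of order $m-c$ is $1$. The $(m-c+j)$-minors of $H$ generate
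the same ideal as the $j$-minors of $K$. In particular
$\dim\ker H(x)=\dim\ker K(x)$ at every point.

The next lemma is one step of the block diagonalization of Hankel
matrices; see \cite{BD}, and \cite{Han} for its determinantal form. We
include a proof.

\begin{lemma}\label{lem:euclid}
Let $w\in1+tR[[t]]$, let $e>0$ be divisible by $4$, and write
$1/w=a-t^{e+1}v$, where $a\in R[t]$ has degree at most $e$ and
$v\in R[[t]]$. Then $\Hk_{e+c}(t^{e-1}w)$ is an unfolding of $\Hk_c(v)$
for every $c\ge1$.
\end{lemma}

\begin{proof}
The infinite Hankel matrix of a series $h$ has generating function
$\sum h_{i+j}z^it^j=(zh(z)-th(t))/(z-t)$. For $h=t^{e-1}w$ this is
\[
\frac{z^ew(z)-t^ew(t)}{z-t}
=w(z)w(t)\left[\frac{z^ea(t)-t^ea(z)}{z-t}
+z^et^e\,\frac{zv(z)-tv(t)}{z-t}\right].
\]
The first fraction in the bracket equals
$\sum_{0\le i,j<e}a_{i+j-e+1}z^it^j$, whose coefficient matrix is
$\Tp_e(a)J_e$. Comparing the coefficients with $i,j<e+c$ gives
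\[
\Hk_{e+c}(t^{e-1}w)
=\Tp_{e+c}(w)\,\bigl(\Tp_e(a)J_e\oplus\Hk_c(v)\bigr)\,\Tp_{e+c}(w)'.
\]
As $a(0)=1$ and $2$ is invertible, $a=b^2$ for some $b\in1+tR[[t]]$.
From $J_e\Tp_e(b)'=\Tp_e(b)J_e$ we get
$\Tp_e(a)J_e=\Tp_e(b)J_e\Tp_e(b)'$. So we may take
$P=\Tp_{e+c}(w)(\Tp_e(b)\oplus I_c)$ and $E=J_e$.
\end{proof}

\section{Constructions and correctness}\label{sec:algo}

\subsection{Description}

\paragraph*{Data representation}
A \emph{tower} of exponent $k\ge1$, width $s$ and height $L$ is a chain
of $\FF$-vector spaces $V_0\subset\cdots\subset V_L\subset R$ of the
following kind. The space $V_0$ is spanned by $1,x_1,\ldots,x_n$. Each
$V_j$ is spanned by $V_{j-1}$ and by $s$ products $p_iq_i^k$, with
$p_i,q_i\in V_{j-1}$ depending on $j$. We always require $k+1\ne0$ in
$\FF$. Every finite subset of $R$ lies in a tower of exponent $1$: let
$V_j$ consist of all polynomials of degree at most $2^j$.

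\paragraph*{Main subroutine and formal description}
The subroutine {\sf Unfold} is specified by the next proposition, proved
in Section \ref{sec:unfold}. Its input is a size $c$, an exponent $k$
and a list of pairs $(a_i,b_i)$.

\begin{proposition}\label{prop:unfold}
Let $c,k,s\ge1$, with $k+1\neq0$ in $\FF$. Let $b_1,\ldots,b_s\in R$,
and let $a_1,\ldots,a_s\in R[t]$ have degree at most $2c-2$ in $t$. Then
\[
\Hk_c(a_1b_1^k+\cdots+a_sb_s^k)
\]
has an explicit unfolding of size $(32k^3s^4+1)c$. It has $s$ skew
diagonals whose entries are $b_1,\ldots,b_s$. Every other entry is a
constant, or a constant multiple of a coefficient of some $a_i$.
\end{proposition}

The algorithm {\sf Linearize} receives a tower and a Hankel matrix $K$
with entries in $V_L$. Below, $m$ is the current size of $H$, and all
polynomials in $t$ have degree at most $2m-2$.
\begin{enumerate}
\item Set $H=K$.
\item For $j=L,L-1,\ldots,1$:
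\begin{enumerate}
\item write $H=\Hk_m(a_0+\sum_{i=1}^s\varphi_i\,p_iq_i^k)$, where $a_0$
has coefficients in $V_{j-1}$ and $\varphi_i\in\FF[t]$;
\item replace $H$ by the output of {\sf Unfold} for the exponent $k$ and
the pairs $(a_0,1),(\varphi_1p_1,q_1),\ldots,(\varphi_sp_s,q_s)$.
\end{enumerate}
\item Write $H=\Hk_m(a_0+a_1x_1+\cdots+a_nx_n)$ with $a_i\in\FF[t]$.
Return the output of {\sf Unfold} for the exponent $1$ and the pairs
$(a_0,1),(a_1,x_1),\ldots,(a_n,x_n)$.
\end{enumerate}

\subsection{Correctness}

\begin{theorem}\label{thm:lin}
Over a field $\FF$ of characteristic other than $2$, every square Hankel
matrix $K$ with polynomial entries has an unfolding that is a partial
Hankel matrix. If $K$ has size $c$ and its entries lie in a tower of
exponent $k$, width $s$ and height $L$, then {\sf Linearize} returns
such an unfolding, of size
\begin{equation}\label{eq:size}
c\,\bigl(32(n+1)^4+1\bigr)\bigl(32k^3(s+1)^4+1\bigr)^L.
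\end{equation}
In particular, every polynomial over $\FF$ is the determinant of a
partial Hankel matrix.
\end{theorem}

\begin{proof}
Suppose that the entries of $H$ lie in $V_j$ when round $j$ of Step 2
starts. The decomposition in Step 2(a) then exists by the definition of
a tower. The space $V_{j-1}$ contains the constants, the $q_i$, and the
coefficients of $a_0$ and of the $\varphi_ip_i$. By Proposition
\ref{prop:unfold}, it contains all entries of the new matrix.

Hence $H$ is linear when Step 3 starts. There the $a_i$ have constant
coefficients, so the output is a partial Hankel matrix. It is an
unfolding of $K$ by transitivity, and the size factors multiply. The
last assertion is the case $c=1$.
\end{proof}

Any finite list of equations can be given odd length by appending $0$.
The following statement therefore covers all affine algebraic sets.

\begin{corollary}\label{cor:sets}
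Let $f_0,\ldots,f_{2c-2}\in R$. There is a partial Hankel matrix $H$, of
some size $m$, whose $(r+1)$-minors generate the ideal
$\langle f_0,\ldots,f_{2c-2}\rangle$ for $r=m-c$. If $\FF=\QQ$ and the
differentials $df_i$ are linearly independent at every common complex
zero, then $(H,r)$ has Property $\mathsf G$, for every choice of the
vectors $u$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lin} to $K=\Hk_c(\sum f_it^i)$. This gives the
first assertion, and the leading $r\times r$ block of $H$ has
determinant $1$. For $p<r$, the first $p+1$ columns of that block form a
submatrix of $\tilde H_p$, so \eqref{eq:inc} has no solution.

For $p=r$, invertible row and column operations over $R$ bring
$\tilde H_r$ to the form
$\left(\begin{smallmatrix}I_r&0\\0&q\end{smallmatrix}\right)$ with
$q\in R^{2c-1}$. The entries of $q$ generate the ideal of maximal minors
of $\tilde H_r$, which is the ideal of the $f_i$. So their differentials
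are also independent at every common zero. In the new coordinates $z$,
the system \eqref{eq:inc} becomes
\[
z_1=\cdots=z_r=0,\qquad z_{r+1}\,q(x)=0,\qquad \tilde u(x)'z=1.
\]
At a solution, $z_{r+1}\ne0$, $\tilde u_{r+1}(x)\ne0$ and $q(x)=0$. The
differentials of the equations are then $dz_1,\ldots,dz_r$, the
$z_{r+1}dq_i$, and one form in which $dz_{r+1}$ has a non-zero
coefficient. They are linearly independent.
\end{proof}

\subsection{Hankel spectrahedra}

Here $\FF=\RR$. Let $T_j$ be the Chebyshev polynomials, so that
$T_j(\cos\theta)=\cos j\theta$. For $p\in\RR[t]$, let $\langle p\rangle$
be the mean value of $p(\cos\theta)$ on $[0,2\pi]$. Given an integer
$D\ge1$, put
\[
c=8D+4,\qquad r=2c+4D,\qquad m=r+c.
\]
For $g,\gamma\in\RR[t]$ with $\deg g\le D$ and $\deg\gamma\le2D$, define
\[
\sigma=1+2g\,T_r+2(2\gamma-1)\,T_{2r},\qquad
M(g,\gamma)=\bigl(\langle t^{i+j}\sigma\rangle\bigr)_{0\le i,j<m}.
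\]
This is a linear Hankel matrix over $\QQ$ in the coefficients of $g$ and
$\gamma$. The next result is proved in Section \ref{sec:cheb}.

\begin{proposition}\label{prop:cheb}
\leavevmode
\begin{itemize}
\item[(a)] If $\gamma\ne g^2$ and $\gamma\ne1$ as polynomials, then
$\rank M(g,\gamma)>r$.
\item[(b)] If $|g|\le1/4$ on $[-1,1]$, then $M(g,g^2)$ is positive
semidefinite of rank $r$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:psd}
Let $X\subset\RR^n$ be a non-empty compact real algebraic set. There are
a real linear Hankel matrix $H$ in some number $N$ of variables, an
integer $r$ and an affine map $\pi:\RR^N\to\RR^n$ such that:
\begin{itemize}
\item[(a)] $\pi$ restricts to a bijection from $\setH_r\cap\RR^N$ to
$X$, with polynomial inverse;
\item[(b)] at every point of $\setH_r\cap\RR^N$, the matrix $H$ is
positive semidefinite of rank exactly $r$.
\end{itemize}
Thus $\setH_r\cap\RR^N$ is the locus of minimal rank of the
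spectrahedron $\{H\succeq0\}$.
\end{theorem}

\begin{proof}
Introduce a coordinate for each non-constant monomial up to the degree
of the equations of $X$, and rescale. This replaces $X$ by an isomorphic
set that maps linearly onto it. We may therefore assume that $X$ is
defined by equations of degree at most $2$, and that $\sum|x_i|\le1/4$
on $X$.

As in the usual semidefinite relaxation, let $y=(y_{ij})$ be a symmetric
matrix of new variables, and replace each $x_ix_j$ in the equations by
$y_{ij}$. The resulting equations define an affine space $\mathcal A$,
and $(x,xx')\in\mathcal A$ if and only if $x\in X$.

Put $e_i=i+(2n+1)i^2$ for $1\le i\le n$, and $D=e_n$. Division by $2n+1$
recovers $i+j$ and $i^2+j^2$ from $e_i+e_j$, so this sum determines
$\{i,j\}$. Set
\[
g=\sum_i x_it^{e_i},\qquad \gamma=\sum_{i,j}y_{ij}t^{e_i+e_j}.
\]
Then $\gamma=g^2$ if and only if $y=xx'$. Also $\gamma\neq1$, because
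$\gamma(0)=0$. Identify $\mathcal A$ with $\RR^N$, let $H$ be the
restriction of $M(g,\gamma)$ to $\mathcal A$, and let $\pi(x,y)=x$.

If $\rank H\le r$ at $(x,y)\in\mathcal A$, Proposition
\ref{prop:cheb}(a) gives $y=xx'$, and so $x\in X$. Conversely, if
$x\in X$ then $|g|\le1/4$ on $[-1,1]$. By Proposition
\ref{prop:cheb}(b), $H$ is then positive semidefinite of rank $r$ at
$(x,xx')$.
\end{proof}

\section{Size bounds and complexity}\label{sec:size}

\paragraph*{Circuits}
Our arithmetic circuits are division-free, with gates of arbitrary
fan-in. The size counts edges and nodes, including all $n$ variables.
The product depth is the largest number of product gates on a path.

We use the depth reduction theorem of Valiant, Skyum, Berkowitz and
Rackoff \cite{VSBR} in the following form. Let $d\ge2$. A polynomial of
degree at most $d$ with a circuit of size $S$ also has a circuit of size
$(Sd)^{O(1)}$ and product depth $O(\log d)$, in which every product gate
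has two inputs.

\begin{theorem}\label{thm:circ}
Let $S,d\ge2$ and $\Delta\ge1$. Let $K$ be a Hankel matrix of size $c$
over $R$. Assume that its entries have degree at most $d$ and are
computed by a circuit of size at most $S$ and product depth at most
$\Delta$. Then $K$ has a partial Hankel unfolding of size at most
\begin{itemize}
\item[(a)] $c\,(Sd)^{O(\log d)}$, in any characteristic other than $2$;
\item[(b)] $c\,S^{O(\Delta)}$, in characteristic $0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply depth reduction to each of the at most $S$ distinct entries.
Let $V_j$ be spanned by $V_0$ and the values of all gates of product
depth at most $j$. This is a tower of exponent $1$, width $(Sd)^{O(1)}$
and height $O(\log d)$. The bound follows from \eqref{eq:size}.

(b) We rewrite products through Newton's identities and interpolation, a
standard device for circuits of bounded depth \cite{SW,AW}. Put $k=S$,
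and pad each product gate with ones so that it has $k$ inputs
$y_1,\ldots,y_k$. Let
\[
\Lambda(z)=\sum_{i=1}^k\sum_{l=1}^k\frac{(-1)^{l-1}}{l}\,y_i^lz^l.
\]
Then $\sum_{l=0}^k\Lambda(z)^l/l!\equiv\prod_i(1+y_iz)$ modulo
$z^{k+1}$, and the left side has degree at most $k^2$ in $z$. By
interpolation, its coefficient $y_1\cdots y_k$ of $z^k$ is a rational
linear combination of the $\Lambda(\zeta)^l$, for integers
$0\le\zeta\le k^2$ and $0\le l\le k$.

For any $y$, the powers $(y+j)^k$ with $0\le j\le k$ span the same space
as $1,y,\ldots,y^k$. Suppose that a level of the tower contains the
$y_i$. After adjoining the $(y_i+j)^k$, the next level contains the
$\Lambda(\zeta)$. After adjoining the $(\Lambda(\zeta)+j)^k$, the level
after that contains $y_1\cdots y_k$. Treating all gates of equal product
depth together gives a tower of exponent $S$, width $S^{O(1)}$ and
height $2\Delta$. We conclude again by \eqref{eq:size}.
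\end{proof}

By (b), a polynomial in characteristic $0$ has a Hankel representation
of size polynomial in $n$, its degree and its number of terms. By (a),
the generic Hankel determinant is complete for the class
$\mathsf{VQP}$ under quasi-polynomial projections, in any characteristic
other than $2$. We can also compare Hankel and unstructured linear
matrices directly.

\begin{corollary}\label{cor:mat}
Let $A(x)$ be a $k\times k$ matrix over $R$ with entries of degree at
most one, where $k\ge2$.
\begin{itemize}
\item[(a)] Some linear Hankel matrix $H(x)$ of size $k^{O(\log k)}$
satisfies $\det H=\det A$.
\item[(b)] If $\FF\subset\RR$, some linear Hankel matrix $H(x)$ of size
$k^{O(\log k)}$ satisfies $\dim\ker H(x)=\dim\ker A(x)$ for all
$x\in\RR^n$.
\end{itemize}
\end{corollary}

\begin{proof}
By substitution, it suffices to treat the matrix whose entries are $k^2$
independent variables. The coefficients of a characteristic polynomial
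have division-free circuits of polynomial size \cite{Ber}. So (a)
follows from Theorem \ref{thm:circ}(a) with $c=1$.

For (b), write $\det(\tau I+A'A)=\sum_j\phi_j\tau^j$. At a real point
$A'A$ is positive semidefinite, so $\phi_j(x)=0$ exactly when
$j<\dim\ker A(x)$. Let $W$ be the Vandermonde matrix
$((j+1)^i)_{0\le i,j<k}$. Then
$K=W\diag(\phi_0,\ldots,\phi_{k-1})W'$ is a Hankel matrix with
$\dim\ker K(x)=\dim\ker A(x)$ at real points. Apply Theorem
\ref{thm:circ}(a) to $K$.
\end{proof}

Part (b) cannot be extended to complex points, whatever the size of $H$.
The generic $2\times2$ matrix has rank defect $2$ only at the origin of
$\CC^4$. But $\setH_{m-2}$ is defined by the maximal minors of an
$(m+1)\times(m-1)$ matrix, so its components have codimension at most
$3$.

\paragraph*{Dense polynomials}
Now let $\FF$ have characteristic $0$. Let $\mu(n,d)$ be the least $m$
such that every $f\in R$ of degree at most $d$ is the determinant of a
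linear Hankel matrix of size at most $m$. For dense input it is cheaper
to invert series at several points at once.

\begin{lemma}\label{lem:points}
Let $k,\nu\ge1$ and $m=k\nu-1\ge1$. There is $\kappa\in\QQ^*$ with the
following property. If $w_1,\ldots,w_\nu\in1+\tau R[\tau]$ have
coefficients of degree at most one in $x$, then some linear Hankel
matrix of size $m$ has determinant
\[
\kappa\sum_{i=1}^\nu[\tau^{k-1}]\,\frac1{w_i},
\]
where $[\tau^j]$ extracts the coefficient of $\tau^j$.
\end{lemma}

\begin{proof}
Let $q=\prod_{i=1}^\nu(t-i)^k$ and $\mathcal B=R[t]/\langle q\rangle$.
Let $\rho:\mathcal B\to R$ be the last coordinate in the basis
$1,t,\ldots,t^m$. Expansion in $\tau=t-i$ at each point $i$ identifies
$\mathcal B$ with $(R[\tau]/\langle\tau^k\rangle)^\nu$. Let $q_i$ be the
expansion of $q/(t-i)^k$ at $i$. Since $\rho(a)$ is the sum of the
residues of $a/q$ at $1,\ldots,\nu$, an element $a$ with components
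$a_i$ satisfies $\rho(a)=\sum_i[\tau^{k-1}]\,a_i/q_i$.

Let $w\in\mathcal B$ be the unit with components $w_i/q_i$. Then
$\rho(w^{-1})=\sum_i[\tau^{k-1}]\,1/w_i$, and
$G=(\rho(wt^{i+j}))_{0\le i,j\le m}$ is a linear Hankel matrix. It is
the product of $(\rho(t^{i+j}))$, which has determinant $\pm1$, with the
matrix of multiplication by $w$. Hence
$\kappa=\det G=\pm\prod_iq_i(0)^{-k}$ does not depend on the $w_i$.

We have $\rho(ww^{-1}t^i)=0$ for $i<m$ and $\rho(ww^{-1}t^m)=1$. So the
coordinates of $w^{-1}$ form the last column of $G^{-1}$. By Cramer's
rule, the leading $m\times m$ block of $G$ has determinant
$\kappa\rho(w^{-1})$.
\end{proof}

\begin{theorem}\label{thm:dense}
In characteristic $0$, for all $n,d\ge1$,
\[
\frac1{2(n+1)}\binom{n+d}{n}\le\mu(n,d)\le8\binom{n+d-1}{n}.
\]
The two bounds differ by a factor of at most $16\min(d,n+1)$. In
particular, $\mu(n,d)=\Theta(d^n)$ for fixed $n$, and
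$\mu(n,d)=\Theta(n^{d-1})$ for fixed $d$.
\end{theorem}

\begin{proof}
Linear Hankel matrices of size $m$ depend on $(2m-1)(n+1)$ parameters.
If this number is less than $\binom{n+d}{n}$, the polynomials of degree
at most $d$ obtained from sizes up to $m$ lie in a proper algebraic
subset. Since $\FF$ is infinite, the lower bound follows.

For the upper bound, let $R_j$ be the space of forms of degree $j$, and
put $\beta=\frac1n\binom{n+d-1}{d}$. We claim that there are linear
forms $\ell_1,\ldots,\ell_s$ over $\QQ$, with $s\le2\beta$, such that
\begin{equation}\label{eq:AH}
\ell_1^{d-1}R_1+\cdots+\ell_s^{d-1}R_1=R_d.
\end{equation}
If $n=1$ or $d=1$, take $s=1$. If $d=2$, take the $n$ variables. For
$n\ge2$ and $d\ge3$, we use the Alexander--Hirschowitz theorem
\cite{AH} in its dual form. It gives \eqref{eq:AH} for
$\lceil\beta\rceil$ general linear forms, apart from four pairs $(n,d)$
where one more form is needed. Here $\beta\ge2$, so
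$\lceil\beta\rceil+1\le2\beta$. Condition \eqref{eq:AH} is Zariski open,
so the forms can be taken rational. This proves the claim.

Applying $\partial/\partial x_1$ repeatedly to \eqref{eq:AH} gives the
same equality in every degree from $1$ to $d$. Let $\kappa$ be given by
Lemma \ref{lem:points} for $k=2d$ and $\nu=2s$. For $f$ of degree at
most $d$, we can thus write
\[
f/\kappa=\sum_{i=1}^s\sum_{j=0}^{d-1}(j+1)\,b_{ij}\,\ell_i^j,
\qquad\deg b_{ij}\le1.
\]
Put $B_i=\sum_{j=0}^{d-1}b_{ij}\tau^{2d-1-j}$, and take
$w_i=1-\ell_i\tau-B_i$ and $w_{s+i}=1+\ell_i\tau$. As $\tau^d$ divides
$B_i$,
\[
\frac1{w_i}\equiv\frac1{1-\ell_i\tau}+\frac{B_i}{(1-\ell_i\tau)^2}
\pmod{\tau^{2d}}.
\]
The coefficient of $\tau^{2d-1}$ is therefore
$\ell_i^{2d-1}+\sum_j(j+1)b_{ij}\ell_i^j$ in $1/w_i$, and it is
$-\ell_i^{2d-1}$ in $1/w_{s+i}$. Lemma \ref{lem:points} now represents
$f$ in size $4ds-1<8d\beta=8\binom{n+d-1}{n}$. Finally, the ratio of the
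two bounds is $16d(n+1)/(n+d)$.
\end{proof}

For fixed $n\ge2$, the worst-case size $\Theta(d^n)$ is thus the square
of the size $O(d^{n/2})$ that suffices for unstructured matrices
\cite{BDDHP}.

\paragraph*{Decision problems}
Let $\exists\RR$ be the class of problems that reduce in polynomial time
to the existential theory of the reals.

\begin{corollary}
The following problems, with rational input, are $\exists\RR$-complete:
\begin{itemize}
\item[(a)] given a partial Hankel matrix $H$, decide whether $H(x)$ is
singular for some real $x$;
\item[(b)] given a linear Hankel matrix $H$ and an integer $r$, decide
whether $H(x)\succeq0$ and $\rank H(x)\le r$ for some real $x$.
\end{itemize}
\end{corollary}

\begin{proof}
Both problems lie in $\exists\RR$: guess a unit kernel vector in (a),
and a factorization $H(x)=UU'$ with $r$ columns in (b). It is
$\exists\RR$-hard to decide whether polynomials of degree at most $2$
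have a common zero in the unit ball \cite{Sch}. After adding a slack
variable, this asks whether a subset $X$ of the unit sphere, defined by
equations $Q_j=0$ of degree at most $2$, is non-empty.

For (a), run {\sf Linearize} on $\sum_jQ_j^2$, with the tower of
polynomials of degrees at most $1$, $2$ and $4$. This makes three calls
to {\sf Unfold} and takes polynomial time.

For (b), shrink $X$ by the factor $4n$ and follow the proof of Theorem
\ref{thm:psd}. If $\mathcal A$ is empty, so is $X$. Otherwise that proof
yields a pair $(H,r)$ that is feasible exactly when $X\ne\emptyset$. The
matrix has size $O(n^3)$. Its entries are computable in polynomial time,
since $\langle t^jT_l\rangle$ is $0$ or $2^{-j}\binom{j}{(j-l)/2}$.
\end{proof}

\section{Proof of Proposition \ref{prop:unfold}}\label{sec:unfold}

\subsection{Choice of exponents}

For $1\le i\le s$, put
\[
B=2ks^2,\qquad \beta_i=B^2+i^2B+i,\qquad
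\Omega=4kB^2,\qquad \alpha_i=\Omega-k\beta_i.
\]
Since $i^2B+i\le\frac B2(B+1)<B^2$, we have
\begin{equation}\label{eq:range}
B^2<\beta_i<2B^2,\qquad \Omega/2<\alpha_i<\Omega.
\end{equation}

\begin{lemma}\label{lem:exp}
The equality $\alpha_i+\beta_{j_1}+\cdots+\beta_{j_l}=\Omega$ holds if
and only if $l=k$ and $j_1=\cdots=j_k=i$.
\end{lemma}

\begin{proof}
The equality says that $\sum_\nu\beta_{j_\nu}=k\beta_i$, so the
condition is sufficient. Conversely, if the equality holds, then $l<2k$
by \eqref{eq:range}. The four integers $\sum j_\nu$, $\sum j_\nu^2$,
$ki$ and $ki^2$ are therefore smaller than $B$. Dividing twice by $B$
and comparing remainders and quotients, we find
\[
\sum j_\nu=ki,\qquad\sum j_\nu^2=ki^2,\qquad l=k.
\]
Hence $\sum(j_\nu-i)^2=0$.
\end{proof}

\subsection{Conclusion}

Let $e=2c\Omega=32k^3s^4c$, and let $w=1+u$ with
\[
u=\sum_{i=1}^sb_i\,t^{2c\beta_i}
+\frac{(-1)^k}{k+1}\sum_{i=1}^sa_i(t)\,t^{2c\alpha_i+1}.
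\]
The output of {\sf Unfold} is $H=\Hk_{e+c}(t^{e-1}w)$.

The exponents in the first sum are distinct multiples of $2c$. Those
coming from $a_i$ lie strictly between $2c\alpha_i$ and
$2c(\alpha_i+1)$. So no two summands of $u$ share an exponent. All the
exponents are positive and less than $e$, so every coefficient of $w$
appears in $H$. Thus $H$ has the announced size and entries.

Next we compute the coefficients of $1/w=\sum_{l\ge0}(-u)^l$ whose
exponents lie in
\[
\mathcal W=\{e+1,\ldots,e+2c-1\}.
\]
Expand the powers of $u$, and sort the products by the number of factors
taken from the second sum.
\begin{itemize}
\item With no such factor, the exponent is a multiple of $2c$, so it is
not in $\mathcal W$.
\item With at least two such factors, all exponents exceed
$2c(\Omega+1)=e+2c$, by \eqref{eq:range}.
\item With exactly one, the product is a multiple of
$a_ib_{j_1}\cdots b_{j_l}$. Its exponents lie strictly between $2cA$ and
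$2c(A+1)$, where $A=\alpha_i+\beta_{j_1}+\cdots+\beta_{j_l}$. They meet
$\mathcal W$ only if $A=\Omega$. By Lemma \ref{lem:exp}, this forces
$l=k$ and $j_1=\cdots=j_k=i$.
\end{itemize}
For each $i$, the surviving product occurs $k+1$ times in $(-u)^{k+1}$,
and its total contribution is $-t^{e+1}a_ib_i^k$. With the notation of
Lemma \ref{lem:euclid}, this means that
\[
v\equiv\sum_{i=1}^sa_ib_i^k\pmod{t^{2c-1}}.
\]
That lemma shows that $H$ is an unfolding of
$\Hk_c(v)=\Hk_c(\sum_ia_ib_i^k)$. \hfill$\square$

\section{Proof of Proposition \ref{prop:cheb}}\label{sec:cheb}

\paragraph*{Notations}
Let $\Pol_j$ be the space of real polynomials in $t$ of degree less than
$j$. The matrix $M(g,\gamma)$ represents the bilinear form
$(p,\tilde p)\mapsto\langle p\tilde p\sigma\rangle$ on $\Pol_m$. We
write $t=\cos\theta$ and $\phi=r\theta$, so that
\[
\sigma=1+2g\cos\phi+2(2\gamma-1)\cos2\phi.
\]
Let $U=(T_{r-1}-T_{r+1})/2$. This polynomial has degree $r+1$, and
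$U(\cos\theta)=\sin\theta\sin\phi$.

\begin{proof}[Proof of assertion (a)]
We compute the Gram matrix of the three subspaces
\[
\Pol_c,\qquad (T_r-g)\,\Pol_c,\qquad U\,\Pol_{c-1}
\]
of $\Pol_m$. Let each of $p,\tilde p$ belong to one of them. Treating
$\phi$ as an independent angle, expand
$p\tilde p\sigma=\sum_jc_j(\theta)\exp(\mathrm ij\phi)$. Each $c_j$ is a
trigonometric polynomial of degree at most $2(c-1)+4D<r$. When we set
$\phi=r\theta$, the terms with $j\ne0$ therefore have mean zero. So we
may average over $\phi$ first.

The averages over $\phi$ of
\[
\sigma,\quad \sigma\cos\phi,\quad \sigma\cos^2\phi,\quad
\sigma\sin^2\phi,\quad \sigma\sin\phi,\quad \sigma\sin\phi\cos\phi
\]
are respectively $1$, $g$, $\gamma$, $1-\gamma$, $0$ and $0$. It follows
that the three subspaces are pairwise orthogonal. The diagonal blocks of
the Gram matrix are the forms $\langle Qv\tilde v\rangle$ on $\Pol_c$,
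$\Pol_c$ and $\Pol_{c-1}$, with
\[
Q=1,\qquad Q=\gamma-g^2,\qquad Q=(1-t^2)(1-\gamma).
\]
By assumption these three polynomials are non-zero. Their degrees are at
most $0$, $2D$ and $2D+2$.

For $Q\ne0$, the form $\langle Qv\tilde v\rangle$ on $\Pol_j$ has rank
at least $j-\deg Q$. Indeed, a non-zero $v\in\Pol_{j-\deg Q}$ is not in
its kernel, since $\tilde v=Qv$ gives $\langle Q^2v^2\rangle>0$.
Therefore
\[
\rank M(g,\gamma)\ge c+(c-2D)+(c-2D-3)=r+(c-8D-3)=r+1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of assertion (b)]
For $\gamma=g^2$, the product formula for cosines gives the
Christoffel--Darboux identity
\[
(T_r-g)\,\sigma=(2g^2-1)\,T_{3r}-(4g^3-3g)\,T_{2r}.
\]
Recall that $\langle pT_j\rangle=0$ when $\deg p<j$. Hence
$\langle p\,(T_r-g)\sigma\rangle=0$ whenever $\deg p<2r-3D$. The product
of an element of $\Pol_c$ and an element of $\Pol_m$ has degree at most
$r+2c-2=2r-4D-2$. So the second summand of
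\[
\Pol_m=\Pol_r\oplus(T_r-g)\,\Pol_c
\]
lies in the kernel of the form.

For $p\in\Pol_r$ we have $\langle p^2T_{2r}\rangle=0$. Using $|g|\le1/4$
and $|T_j|\le1$ on $[-1,1]$, we get
\[
\langle p^2\sigma\rangle
=\bigl\langle p^2\,(1+2gT_r+4g^2T_{2r})\bigr\rangle
\ge\tfrac14\langle p^2\rangle.
\]
The form is thus positive definite on $\Pol_r$, and positive
semidefinite of rank $r$ on $\Pol_m$.
\end{proof}

\section{An example and an open question}\label{sec:ex}

The exponents of Section \ref{sec:unfold} were chosen to keep the proof
short, and smaller ones often suffice. Take $e=4$, $c=1$ and
$w=1+x_1t^2+x_2t^3+x_3t^5$ in Lemma \ref{lem:euclid}. The coefficient of
$t^5$ in $1/w$ is $2x_1x_2-x_3$, whence
\[
\det\begin{bmatrix}
0&0&0&1&0\\
0&0&1&0&x_1\\
0&1&0&x_1&x_2\\
1&0&x_1&x_2&0\\
0&x_1&x_2&0&x_3
\end{bmatrix}=x_3-2x_1x_2.
\]
The product disappears in characteristic $2$, in agreement with the
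obstruction of \cite{GMT}.

We do not know whether the size in Corollary \ref{cor:mat}(a) can be
made polynomial in $k$, as it can for symmetric matrices \cite{GKKP}.
The generic determinant is not a polynomial in fewer than $k^2$ affine
forms, so a Hankel representation needs $2m-1\ge k^2$. The least size
thus lies between $(k^2+1)/2$ and $k^{O(\log k)}$.

\end{document}
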